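# Stochastic Gradient Boosting Samples from the Gaussian Process Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosting with randomized symmetric trees is known to approximate the mean of a Gaussian process posterior. We show that row subsampling supplies the rest of the posterior. If the learning rate is twice the sample rate, then, as the dataset grows, well-separated checkpoints of a single boosting run become independent posterior samples. No noise is added to labels or gradients, nothing is drawn from the prior, and the learning rate stays constant. For a fixed quantization of the features, we prove this for exactly greedy trees grown on the out-of-bag points, in both regression and classification. For randomized trees in regression, we prove it for arbitrarily fine quantization, where the prior does not wash out.

## 1 Introduction

Gradient boosting (Friedman, 2001) is often run in its stochastic form, SGB, in which each tree is fitted to a random fraction $q$ of the data (Friedman, 2002). Different runs give different models, and their disagreement is used to measure knowledge uncertainty. Malinin et al. (2021), who studied such ensembles, noted that no guarantee connects them to a Bayesian posterior.

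Ustimenko et al. (2023) identified a natural posterior for boosting: a Gaussian process whose kernel is an average over tree structures. In their analysis, boosting yields only its mean. To get a sample, they draw a function from the prior, perturb the labels, and train a new model.

This paper shows that SGB itself samples from that posterior when its learning rate satisfies
$$\epsilon=2q .$$
We prove this in two large-sample regimes.

First, for fixed bins, we treat **exactly greedy trees**, oblivious or CART, with the squared or the logistic loss (Theorem 3.2). We only require that the splits be chosen on the points left out of the subsample. An iteration then acts asymptotically as a reflection that preserves the posterior, however the tree is selected. In particular, the range of 39 checkpoints of one run is an asymptotically exact 95% confidence interval. Neither the relation $\epsilon=2q$ nor the out-of-bag requirement can be dropped in general.

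Second, for **arbitrarily many bins**, we treat the randomized oblivious trees of Ustimenko et al. (2023) with a minimum leaf size (Theorem 4.3). Here the dimension of the model may exceed the sample size, and the posterior depends on the kernel. For any constant $\epsilon$ and $q$, the predictions of SGB are asymptotically Gaussian, with the posterior mean and with the posterior variance multiplied by
$$\tau=\frac{\epsilon(1-q)}{q(2-\epsilon)} .$$
This temperature equals one exactly when $\epsilon=2q$.

## 2 Background

We are given data $(x_i,y_i)_{i=1}^N$ with $x_i\in X\subset\mathbb R^d$. Each feature has $n$ thresholds, and a *split* is a feature together with one of its thresholds. A tree structure $\nu$ of depth $m\le nd$ partitions $X$ into nonempty leaves. For a leaf $A$, we write $i\in A$ if $x_i\in A$, and $N_A$ for the number of such $i$. Let $\mathcal F_\nu$ be the space of functions that are constant on the leaves of $\nu$, and let $\mathcal F=\sum_\nu\mathcal F_\nu$.

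### 2.1 Stochastic gradient boosting

The loss of a prediction $z$ is $a(z)-yz$, where $a(z)=z^2/2$ (squared loss) or $a(z)=\log(1+e^z)$ (logistic loss).

> **Algorithm 1.** SGB
>
> **hyper-parameters:** learning rate $\epsilon\in(0,1]$, sample rate $q\in(0,1)$, regularization $\lambda\ge0$
>
> Start from $f_0=0$. For $t=0,1,\dots$:
>
> 1. Compute $r_i=y_i-a'(f_t(x_i))$ and $h_i=a''(f_t(x_i))$.
> 2. Include each index in a set $S$ independently with probability $q$.
> 3. Grow a tree $\nu_t$ on $S'$, where $S'=S$ (*classic* mode) or $S'=S^c$ (*honest* mode).
> 4. Let $g_t$ equal $\sum_{S\cap A}r_i\big/\sum_{S\cap A}h_i$ on each leaf $A$ of $\nu_t$.
> 5. Set $f_{t+1}=(1-\epsilon\lambda/N)f_t+\epsilon g_t$.

If $S\cap A$ is empty, step 4 uses all of $A$. For the logistic loss, the leaf values are clipped to $[-\frac12,\frac12]$.

Trees are grown level by level using the score
$$D(\nu)=\frac1{|S'|}\sum_{A\in\nu}\frac{\big(\sum_{S'\cap A}r_i\big)^2}{\sum_{S'\cap A}h_i},\qquad 0/0=0,$$
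which does not decrease when the partition is refined. An *oblivious* tree applies one unused split to all current leaves. The split maximizes $D$ plus Gumbel noise of scale $\beta\ge0$, so for $\beta>0$ it is drawn with probability proportional to $e^{D/\beta}$. In a *CART* tree, every leaf takes its own best split. We call CART trees and oblivious trees with $\beta=0$ *greedy*. Ties are broken in a fixed order.

### 2.2 Estimating uncertainty

Knowledge uncertainty is estimated by the spread of an ensemble of models. The ensemble may consist of independent runs, or of checkpoints $f_{T_1},\dots,f_{T_k}$ of one run. The latter is the *virtual ensemble* of Malinin et al. (2021).

Two variants of boosting were designed to give such ensembles a Bayesian meaning. Langevin boosting (Ustimenko & Prokhorenkova, 2021) injects Gaussian noise into the gradients and is analyzed through its small learning rate limit. Kernel gradient boosting (Ustimenko et al., 2023) is limited to the squared loss and needs one run per sample. For fixed $\lambda$, its convergence bound assumes $\epsilon=O(1/N)$ and takes at least of order $N^2$ iterations. Those analyses hold $N$ fixed. We hold $\epsilon$ fixed and let $N$ grow. Appendix B discusses further related work.

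### 2.3 Gaussian process inference

Let $\pi$ be the law of an oblivious tree when all residuals vanish and $\beta>0$, so that each split is uniform among the candidates. The kernel of Ustimenko et al. (2023) is
$$\mathcal K(x,x')=\sum_\nu\pi(\nu)\sum_{A\in\nu}\frac N{N_A}\,\mathbf 1_A(x)\mathbf 1_A(x').$$
Its reproducing kernel Hilbert space (RKHS) $\mathcal H$ is $\mathcal F$ with a norm $\|\cdot\|_{\mathcal H}$. Let $\delta^2>0$ be the noise variance, with $\delta=1$ for the logistic loss. For $\lambda>0$, the prior $\mathcal{GP}(0,\delta^2\mathcal K/\lambda)$ gives a posterior on $\mathcal F$ with density proportional to
$$\exp\Big(-\frac1{\delta^2}\Big[\sum_i\big(a(f(x_i))-y_if(x_i)\big)+\frac\lambda2\|f\|_{\mathcal H}^2\Big]\Big).\tag{1}$$
For $\lambda=0$, the same formula defines the posterior under a flat prior. Note that Algorithm 1 is never given $\delta$.

## 3 Evolution of SGB with greedy trees

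### 3.1 Preliminaries

In this section the thresholds and all hyper-parameters are fixed. The thresholds cut the feature space into finitely many cells. We replace each $x$ by its cell and discard cells of probability zero, so $X$ is finite. The data are i.i.d., with feature distribution $\rho$, and for some $f^\circ\in\mathcal F$,
$$\mathbb E[y\mid x]=a'(f^\circ(x)),\qquad \operatorname{Var}(y\mid x)=\delta^2a''(f^\circ(x)).$$
Equip $\mathcal F$ with the inner product $\langle\phi,\psi\rangle=\mathbb E[a''(f^\circ)\phi\psi]$. Let $\mathcal N_{\mathcal F}$ be its standard Gaussian law, $P_\nu$ the orthogonal projection onto $\mathcal F_\nu$, and $f_*$ the minimizer of the training loss over $\mathcal F$.

### 3.2 Boosting iteration as a reflection

For the current model, define the full, in-bag and out-of-bag gradients $u,w,w'\in\mathcal F$ by
$$\langle u,\phi\rangle=\frac{\sum_i r_i\phi(x_i)}{\delta\sqrt N},\qquad
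\langle w,\phi\rangle=\frac{\sum_{S} r_i\phi(x_i)}{q\,\delta\sqrt N},\qquad
\langle w',\phi\rangle=\frac{\sum_{S^c} r_i\phi(x_i)}{(1-q)\,\delta\sqrt N}.\tag{2}$$
Near the optimum, $u\approx\sqrt N(f_*-f_t)/\delta$. Put $\omega=\sqrt{(1-q)/q}$. Lemma C.1 shows that one iteration converges to the Markov step
$$w=u+\omega\zeta,\qquad w'=u-\zeta/\omega,\qquad u^+=u-\epsilon P_\nu w.\tag{3}$$
Here $\zeta\sim\mathcal N_{\mathcal F}$ is independent of $u$. The tree is grown with scores $\|P_\nu w'\|^2$ in honest mode and $\|P_\nu w\|^2$ in classic mode. This step is nonlinear in $u$, but it still has a Gaussian invariant law.

**Lemma 3.1** (Reflection). *Let $\epsilon=2q$. The step (3) is reversible with respect to $\mathcal N_{\mathcal F}$ in each of the following cases:*

*(a) $\nu$ is an arbitrary measurable function of $w'$;*

*(b) the projections of all trees, including partially grown ones, commute, and $\nu$ is a function of the numbers $\|P_{\nu'}w\|$.*

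*Proof.* Let $u\sim\mathcal N_{\mathcal F}$. Then $w$ and $w'$ are isotropic, jointly Gaussian and uncorrelated, hence independent. Moreover,
$$u=qw+(1-q)w',\qquad u^+=q(I-2P_\nu)w+(1-q)w'.$$
It suffices to show that $(w,w')\mapsto((I-2P_\nu)w,w')$ is a measure-preserving involution, since it then exchanges $u$ and $u^+$. For a fixed tree, $I-2P_\nu$ is an orthogonal involution. So we only need to check that applying it does not change the selected tree. In case (a) this is immediate. In case (b) it follows from $\|P_{\nu'}(I-2P_\nu)w\|=\|(I-2P_\nu)P_{\nu'}w\|=\|P_{\nu'}w\|$. ∎

Case (b) covers oblivious trees with the squared loss on independent binary features. There the $P_\nu$ are conditional expectations given subsets of independent coordinates, so they commute.

### 3.3 Convergence to the posterior

Invariance alone does not give convergence. The algorithm starts at distance of order $\sqrt N$ in the scale of $u$, and a greedy tree can miss an interaction that has no marginal effect. In Appendix C we show that the subsampling noise steers greedy trees to every such interaction.

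**Theorem 3.2.** *Let $\epsilon=2q$ and let the trees be greedy. Assume either that*

*(a) the mode is honest, or that*

*(b) the mode is classic, the trees are oblivious, the loss is squared, and the features are independent and binary.*

*Fix $k$, and let $T_1<\dots<T_k\le N^2$ satisfy $T_1/N\to\infty$ and $T_{j+1}-T_j\to\infty$. Then, for almost every data sequence,*
$$\Big(\sqrt N\,(f_{T_j}-f_*)/\delta\Big)_{j\le k}\ \Longrightarrow\ \mathcal N_{\mathcal F}^{\otimes k}.$$
*The same limit holds if $f_{T_1},\dots,f_{T_k}$ are replaced by independent draws from the posterior (1).*

**Corollary 3.3** (Confidence intervals from one run). *Under the same assumptions, for every $x\in X$,*
$$\mathbb P\Big(\min_j f_{T_j}(x)\le f^\circ(x)\le\max_j f_{T_j}(x)\Big)\to\frac{k-1}{k+1},$$
*where the probability is over the data and the algorithm.*

For example, with learning rate $0.1$, one chooses the splits on 95% of the data and the leaf values on the other 5%. The next statement explains the assumptions.

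**Proposition 3.4.** *The conclusion of Theorem 3.2 fails in both modes whenever $\epsilon\ne2q$. In classic mode with $\epsilon=2q$, it fails for regression stumps on two centered $\pm1$ features with correlation $1/\sqrt2$.*

## 4 Gaussian inference with arbitrarily many bins

With fixed bins, the effect of the prior vanishes as $N\to\infty$. We now let the thresholds depend on $N$ and show that SGB also accounts for the prior correctly.

### 4.1 Preliminaries

We use the squared loss and oblivious trees, in either mode. The numbers $d,m,\epsilon,q$, as well as $\lambda>0$ and $\beta>0$, are fixed and otherwise arbitrary.

We also fix a minimum leaf fraction $\kappa\in(0,1)$. A split is a candidate only if all resulting leaves satisfy $N_A\ge\kappa N$, and growth stops if no candidate remains. The objects $\pi,\mathcal K,\mathcal F$ refer to this rule. In the setting of Section 3, the rule is inactive for small $\kappa$ and large $N$.

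From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean on $\mathbb R^N$, and they apply to a function through its training values. Let $\ell=\ell_N$ be a nonzero linear functional on $\mathcal F$ that does not depend on the labels, such as the prediction at a test point. We need single trees to be well approximated in the RKHS.

**Definition 4.1.** Let $\theta=\theta(\ell)$ be the least number with the following property. For every tree $\nu$ and every $\phi\in\mathcal F_\nu$, there is $g\in\mathcal F$ such that
$$\ell(g)=\ell(\phi),\qquad \|g-\phi\|^2+\lambda\|g\|_{\mathcal H}^2\le\theta\|\phi\|^2.$$

**Lemma 4.2.** *(i) For every design and every $\ell$, we have $\theta\le\lambda(nd)^m/N$.*

*(ii) Let the $x_i$ be i.i.d. from a law $\rho$ with a density on $X=[0,1]^d$. Let the thresholds be $\frac1{n+1},\dots,\frac n{n+1}$, with $n\to\infty$ at any rate. Let $\ell(f)=f(x)$, where $\kappa<\rho\{z:z_j\le x_j\}<1-\kappa$ for some coordinate $j$. If $\kappa$ lies outside a countable set depending only on $\rho$ and $m$, then $\theta\to0$ almost surely.*

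The proof is in Appendix E.

### 4.2 Posterior sampling

Let $y_i=f^\circ(x_i)+\xi_i$. The $\xi_i$ are i.i.d., centered and sub-Gaussian, with variance $\delta^2$, and are independent of the design and of $f^\circ$. We assume that $f^\circ$ is either drawn from the prior or satisfies
$$\min_{g\in\mathcal F}\big(\|f^\circ-g\|^2+\lambda\|g\|_{\mathcal H}^2\big)=O_P(1).\tag{4}$$
For instance, (4) holds if $\|f^\circ\|_{\mathcal H}$ is bounded. Write $f_*^\lambda$ for the posterior mean and $\delta^2v(\ell)$ for the posterior variance of $\ell$. For $\ell(f)=f(x)$,
$$v(\ell)=\lambda^{-1}\Big(\mathcal K(x,x)-\mathcal K(x,\mathbf x_N)\big(\mathcal K(\mathbf x_N,\mathbf x_N)+\lambda I\big)^{-1}\mathcal K(\mathbf x_N,x)\Big).$$

**Theorem 4.3.** *Assume that $\theta(\ell)\to0$ in probability. Fix $k$, let $T_1$ and all gaps $T_{j+1}-T_j$ be at least $N\log^2N$, and let $T_k=o(N^2)$. Then the conditional law, given the data, of*
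$$\bigg(\frac{\ell(f_{T_j})-\ell(f_*^\lambda)}{\delta\sqrt{v(\ell)}}\bigg)_{j\le k}$$
*converges weakly, in probability, to $\mathcal N(0,\tau I_k)$, where $\tau=\frac{\epsilon(1-q)}{q(2-\epsilon)}$.*

The proof is in Appendix D. The approximation holds on the scale of the posterior standard deviation, however small that is.

For $\epsilon=2q$, the checkpoints are asymptotically independent posterior samples of $\ell$. For other values, their spread needs only a known rescaling. For example, $\epsilon=0.1$ and $q=0.5$ give $\tau=1/19$, so the raw ensemble understates the posterior variance by a factor of 19.

## 5 Conclusion

Row subsampling turns gradient boosting into an asymptotically exact sampler of its Gaussian process posterior when $\epsilon=2q$. The sampler works at a constant learning rate and calibrates itself to the noise level.

Our results are asymptotic and assume a well-specified model in a fixed dimension. They do not cover greedy trees with a growing number of bins: in Theorem 4.3, the Gumbel noise eventually dominates the scores. They also do not cover leaves without training data, to which kernel gradient boosting assigns prior variance. Greedy trees with many bins and heteroscedastic noise are natural directions for further work.

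## A Notation and standard tools

Positive constants $c,C$ may change from line to line and may depend on the fixed parameters. They never depend on $N$ or on the iteration. All estimates are for large $N$. Appendix C uses the inner product of Section 3, and Appendices D and E use that of Section 4.

We use three standard results.

- **Harris' theorem** (Hairer & Mattingly, 2011). Suppose a Markov kernel satisfies $QV\le(1-c)V+C$ for a function $V\ge0$. Suppose also that on each sublevel set of $V$, the measures $Q(u,\cdot)$ dominate a common nonzero measure. Then $Q^j(u,\cdot)$ converges in total variation to a unique invariant law, uniformly on sublevel sets.

- **Chaining** (van der Vaart & Wellner, 1996, Sections 2.2 and 2.6). Axis-parallel boxes in $\mathbb R^d$ have covering numbers at most $(C/t)^C$ at radius $t\le1$ in $L_2$ of any probability measure. Suppose a process vanishes at one index and has sub-Gaussian increments in a metric with such covering numbers and diameter $\Delta\le1$. Then its supremum has $L^k$ norm at most $C_k\int_0^\Delta\sqrt{\log(C/t)}\,dt$.

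- **Burkholder's inequalities** (Burkholder, 1973). Let $k\ge1$. For martingale differences $X_s$, we have $\mathbb E|\sum X_s|^{2k}\le C_k\mathbb E(\sum X_s^2)^k$. For $Z_s\ge0$ and a filtration $\mathcal G_s$, we have $\mathbb E(\sum\mathbb E[Z_s\mid\mathcal G_s])^k\le C_k\mathbb E(\sum Z_s)^k$.

## B Additional related work

The idea that minibatch noise can produce posterior samples goes back to Ahn et al. (2012) and Mandt et al. (2017). Negrea et al. (2022) prove large-sample limits for it. The choice of a step equal to twice the batch fraction appears in this literature for linearly preconditioned gradient steps in parametric models. We show that it remains exact when the update is restricted to a subspace chosen greedily from the current residuals, and that in boosting it also recovers a nonparametric posterior.

For a fixed tree, (3) with $\epsilon=2q$ is a relaxed Gibbs update (Adler, 1981), related to Bayesian backfitting (Hastie & Tibshirani, 2000). Lemma 3.1 combines three known devices: honest trees (Athey & Imbens, 2016), the splitting of a Gaussian vector into independent parts (Rasines & Young, 2023; Leiner et al., 2025), and samplers built from involutions (Neklyudov et al., 2020). Our honest trees remain adaptive. The sample is divided anew at each iteration, so the tree structures depend on all labels.

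Zhou & Hooker (2022) and Fang et al. (2025) obtain confidence intervals for modified boosting schemes. They assume that tree structures are independent of the labels used for the leaf values and are eventually non-adaptive. Dombry & Duchamps (2026) prove a central limit theorem for the vanishing learning rate limit with softmax trees. Sudjianto & Zhang (2026) represent a forward and reverse pass through fixed trees as a posterior mean. Tiomoko (2026) shows that the variance added by a randomized linear learner is proportional to the learning rate to first order. To our knowledge, the law of the SGB iterates has not previously been identified with a posterior.

## C Proof of Theorem 3.2

### C.1 The limiting chain

Fix a data sequence along which the cell frequencies and the first two empirical moments of $y$ in each cell converge to their population values, and $\max_{i\le N}y_i^2=o(N)$. Almost every sequence qualifies.

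The average loss converges locally uniformly to a strictly convex function minimized at $f^\circ$. Hence $f_*$ exists and tends to $f^\circ$. Let $U(f)$ be the total training loss of $f$ minus that of $f_*$. The set $\mathcal B=\{f:U(f)\le U(0)+N\}$ is bounded uniformly in $N$. The Hessian of $U/N$ is bounded above and below on $\mathcal B$, and at $f_*$ it tends to the identity. Therefore $U(f)\asymp\|u\|^2\asymp N\|f-f_*\|^2$ on $\mathcal B$, and for bounded $u$,
$$u=\sqrt N(f_*-f)/\delta+o(1),\qquad U(f)=\delta^2\|u\|^2/2+o(1).\tag{5}$$

By (2), $w=u+\omega\zeta_N$ and $w'=u-\zeta_N/\omega$, where
$$\langle\zeta_N,\phi\rangle=\frac{\sum_i(\mathbf 1_{i\in S}-q)\,r_i\phi(x_i)}{\delta\sqrt{Nq(1-q)}}.$$
By Hoeffding's inequality, $\zeta_N$ is sub-Gaussian uniformly over $f\in\mathcal B$. If $f\to f_\infty$, Lindeberg's theorem gives a Gaussian limit with variance $\delta^{-2}\mathbb E[(y-a'(f_\infty))^2\phi^2]\ge\|\phi\|^2$ in direction $\phi$. This limit is nondegenerate, and it equals $\mathcal N_{\mathcal F}$ when $f_\infty=f^\circ$.

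Let $\Omega$ be the event that the counts of all cells in $S$ and $S^c$ are within a factor $1\pm N^{-1/4}$ of their means. Then $\mathbb P(\Omega^c)\le Ce^{-c\sqrt N}$. Write $z=w'$ in honest mode and $z=w$ in classic mode. On $\Omega$, the score and the unclipped leaf values are
$$D(\nu)\propto\sum_{A\in\nu}\frac{\langle z,\mathbf 1_A\rangle^2}{\mu_N'(A)},\qquad g_A=\frac\delta{\sqrt N}\,\frac{\langle w,\mathbf 1_A\rangle}{\mu_N(A)}.\tag{6}$$
Here $\mu_N$ and $\mu_N'$ are the normalized sums of the $h_i$ over $S$ and $S'$. If $f\to f_\infty$, both tend to $\mu=a''(f_\infty)\rho$, uniformly on $\Omega$.

Let $\nu_\mu(z)$ be the greedy tree for the scores (6) with weights $\mu$. It is unchanged when $z$ is multiplied by a nonzero number. Distinct partitions give distinct quadratic forms in $z$, because the null space of the form is $\mathcal F_\nu^\perp$. So for $z$ outside a closed null set, the selected partitions are constant near $(z,\mu)$. We call such $z$ *regular*. Let $Q$ be the Markov kernel of (3).

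**Lemma C.1.** *For any $\epsilon$ and $q$, if the initial states converge to $u$, then the state after $j$ iterations converges in law to $Q^j(u,\cdot)$.*

*Proof.* The models tend to $f^\circ$, so $\zeta_N\Rightarrow\mathcal N_{\mathcal F}$, and the limit of $z$ is almost surely regular. Clipping is inactive with probability tending to one, and shrinkage changes the state by $O(N^{-1/2})$. The case $j=1$ now follows from (5), (6) and the continuous mapping theorem. Since it holds for every convergent sequence of initial states, induction gives the general case. ∎

### C.2 Progress of greedy trees

A *half-space* means either side of a split.

**Lemma C.2.** *For positive weights $\mu$ and half-spaces $H_1,\dots,H_j$ with $j\le m$, there is a regular $z$ such that each $H_i$ is a union of leaves after $j$ greedy levels.*

*Proof.* Define $\tilde z\in\mathcal F$ by $\langle z,\phi\rangle=\int\tilde z\phi\,d\mu$. Each greedy level minimizes the $L_2(\mu)$ distance from $\tilde z$ to $\mathcal F_\nu$ over the available refinements. For small $\iota>0$, take any $\tilde z$ within distance $\iota^{j+1}$ of $\sum_{i\le j}\iota^i\mathbf 1_{H_i}$.

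Suppose that $H_1,\dots,H_{i-1}$ are unions of leaves after $i-1$ levels. Some available refinement also has $H_i$ as a union of leaves, and its distance is $O(\iota^{i+1})$. Every refinement without this property has distance at least $c\iota^i-O(\iota^{i+1})$. Hence level $i$ picks one of the former, and the claim follows by induction. Our choices of $\tilde z$ contain an open set, so one of them gives a regular $z$. ∎

**Lemma C.3.** *For every $B$ there is $L$ such that, whenever $N\ge L$, $f\in\mathcal B$ and $U(f)\ge L$, the fitted tree satisfies $\mathbb E[\min(N\|g\|^2,L);\Omega]\ge B$.*

*Proof.* Otherwise there are counterexamples with $L\to\infty$, and hence with $N\to\infty$ and $\|u\|\to\infty$. It suffices to find, along a subsequence, events of probability bounded below on which $N\|g\|^2\to\infty$ uniformly.

Pass to a subsequence on which $f\to f_\infty$ and, for each intersection $A$ of at most $m$ half-spaces, $|\langle u,\mathbf 1_A\rangle|$ is bounded or tends to infinity. These indicators span $\mathcal F$, so the latter occurs for some $A_0=H_1\cap\dots\cap H_j$. Choose $j$ minimal.

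If $j\ge2$, apply Lemma C.2 to $H_1,\dots,H_{j-1}$ to get a regular $z_0$. If $j\le1$, take any $z_0$. The first $j-1$ levels use only intersections of fewer than $j$ half-spaces, and the projection of $u$ onto their span is bounded. So, for a large fixed $M$, these levels agree with those of $z_0$ on the event
$$\Omega\cap\{\|z-u-Mz_0\|<1\}.$$
Its probability is bounded below, since $z-u$ has a nondegenerate Gaussian limit.

On this event, some candidate at level $j$ has $A_0$ as a union of leaves. The sum in (6) diverges for that candidate, hence also for the final tree. As $w-z$ is bounded on the event, (6) gives $\sqrt N\max_A|g_A|\to\infty$. Clipping at $1/2$ does not affect this conclusion. ∎

### C.3 Main lemmas

**Lemma C.4.** *There is $c_0>0$ such that, for all $f\in\mathcal B$, the next model $f^+$ satisfies*
$$\mathbb E\big[e^{c_0U(f^+)};\Omega\big]\le(1-c_0/2)\,e^{c_0U(f)}+C.\tag{7}$$
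*Moreover, if $t/N\to\infty$ and $t\le N^2$, then $\limsup_N\mathbb P(\|u_t\|>M)\le Ce^{-cM^2}$.*

*Proof.* Let $r_A,h_A$ be the sums of $r_i,h_i$ over $A$, and let $r_A^S,h_A^S$ be the sums over $S\cap A$. For the logistic loss, $a''(z+t)\le e^{|t|}a''(z)$. So, for either loss, adding $\epsilon g$ changes $U$ by at most
$$\sum_A\Big(-\epsilon g_Ar_A+\tfrac{\sqrt e}2\epsilon^2g_A^2h_A\Big).$$
We have $|r_A-r_A^S/q|\le C\sqrt N\|\zeta_N\|$ and $h_A\ge cN$. On $\Omega$, with or without clipping,
$$g_Ar_A^S/q\ge g_A^2h_A^S/q\ge(1-N^{-1/4})g_A^2h_A .$$
Also, $g$ is bounded on $\Omega$. Shrinkage moves the model by $O(1/N)$ and thus changes $U$ by $O(1)$. Since $\sqrt e/2<1$, Young's inequality gives, on $\Omega$,
$$U(f^+)-U(f)\le\Delta:=-c\min(N\|g\|^2,L)\mathbf 1_\Omega+C(1+\|\zeta_N\|^2),$$
with $c,C$ independent of $L$. By Lemma C.3, we can fix $L$ so that $\mathbb E\Delta\le-1$ whenever $U(f)\ge L$. The variable $\Delta$ is uniformly sub-exponential, so in that case $\mathbb Ee^{c_0\Delta}\le1-c_0/2$ for small $c_0$. If $U(f)<L$, the left side of (7) is bounded. This proves (7).

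Let $E_t$ be the event that $\Omega$ held and the model was in $\mathcal B$ at all iterations before $t$. Iterating (7),
$$\mathbb E\big[e^{c_0U(f_t)};E_t\big]\le(1-c_0/2)^te^{c_0U(0)}+C.$$
By Markov's inequality, $\mathbb P(E_t,\,f_t\notin\mathcal B)\le Ce^{-c_0N}$. A union bound then gives $\mathbb P(E_{N^2+1})\to1$. Since $U(0)=O(N)$, the right side of the display is at most $C$ when $t/N\to\infty$. Markov's inequality yields the last claim. ∎

**Lemma C.5.** *Under the assumptions of Theorem 3.2, $Q^j(u,\cdot)\to\mathcal N_{\mathcal F}$ in total variation, uniformly on bounded sets.*

*Proof.* Let $V(u)=\exp(c_0\delta^2\|u\|^2/2)$. Passing to the limit in (7), using (5), Lemma C.1 and Fatou's lemma, gives $QV\le(1-c_0/2)V+C$.

By Lemma C.2, there are trees $\nu_1,\dots,\nu_J$ with $\sum_j\mathcal F_{\nu_j}=\mathcal F$, and nonempty open cones $O_j$ on which $\nu_j$ is selected. We describe each step by its input $z$, which has a positive Gaussian density given $u$.

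In honest mode, $u^+=(I-2P_\nu)u+2(1-q)P_\nu z$. So two successive inputs $z_j,z_j'\in O_j$ translate the state by $2(1-q)P_{\nu_j}(z_j'-z_j)$. In classic mode, the inputs $z_j$ and $-z_j'$ translate it by $2qP_{\nu_j}(z_j'-z_j)$.

Perform these two steps for each $j$ in turn. The total translation is a surjective linear function of the inputs, and it vanishes at some point of the open cone $\prod_jO_j^2$. Take a small ball in the cone around that point. The image of its Lebesgue measure has a density bounded below near zero. After dilating the ball, the same holds on $\{\|\cdot\|\le M+1\}$, for any given $M$.

The joint density of the inputs is bounded below on the dilated ball, uniformly over starting points with $\|u\|\le M$. Thus $Q^{2J}(u,\cdot)$ dominates a fixed multiple of Lebesgue measure on the unit ball. Harris' theorem applies to $Q^{2J}$, and Lemma 3.1 identifies the invariant law. The total variation distance to this law does not increase under $Q$, so the whole sequence converges. ∎

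### C.4 Main theorem

*Proof of Theorem 3.2.* Let $\varphi$ be bounded and continuous, and let $T$ be one of the checkpoints. By Lemma C.4, $u_{T-j}$ is tight, with a tail bound independent of $j$. Lemmas C.1 and C.5 then give
$$\lim_{j\to\infty}\limsup_{N\to\infty}\ \mathbb E\Big|\mathbb E[\varphi(u_T)\mid f_0,\dots,f_{T-j}]-\int\varphi\,d\mathcal N_{\mathcal F}\Big|=0.$$
Applying this to $T_k,\dots,T_1$ in turn proves $(u_{T_j})_j\Rightarrow\mathcal N_{\mathcal F}^{\otimes k}$. Now use (5) and the symmetry of $\mathcal N_{\mathcal F}$.

For the posterior, substitute $f=f_*+\delta z/\sqrt N$ in (1) and subtract the value of the exponent at $z=0$. The kernels $\mathcal K$ converge to a kernel with the same span, so the prior term tends to zero. By (5), the exponent converges pointwise to $-\|z\|^2/2$. It is concave, hence eventually bounded by $C-c\|z\|$. Dominated convergence finishes the proof. ∎

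*Proof of Corollary 3.3.* Apply the central limit theorem to (2) at $f=f^\circ$ and use (5). This gives $\sqrt N(f^\circ-f_*)/\delta\Rightarrow\mathcal N_{\mathcal F}$. This variable depends only on the data, so jointly with the checkpoints it converges to $k+1$ independent Gaussians with the same law. Their values at $x$ are nondegenerate, since $\mathcal F$ contains the constants. The first value is the largest or the smallest with probability $2/(k+1)$. ∎

*Proof of Proposition 3.4.* If the conclusion held at times $T$ and $T+1$, Lemma C.1 would make $\mathcal N_{\mathcal F}$ invariant for $Q$. Let $u\sim\mathcal N_{\mathcal F}$. The tree depends on only one of the independent centered vectors $w,w'$, so $\mathbb E\langle w',P_\nu w\rangle=0$. Therefore
$$\mathbb E\|u^+\|^2-\mathbb E\|u\|^2=\epsilon(\epsilon-2q)\,\mathbb E\|P_\nu w\|^2,$$
and invariance forces $\epsilon=2q$.

In classic mode with $\epsilon=2q$, the vector $(I-2P_\nu)w$ is independent of $w'$. Dividing characteristic functions shows that invariance would force it to have the law of $w$. In the plane spanned by the two features, place them at angles $\pm\pi/8$, and let $\vartheta$ be the angle of the planar part of $w$ modulo $\pi$. The feature at $\pi/8$ is selected when $\vartheta\in(0,\pi/2)$. The reflection then maps $\vartheta$ to $\pi/4-\vartheta\in(-\pi/4,\pi/4)$. By symmetry, the other feature gives the same range. So the reflected vector misses half of the directions, a contradiction. ∎

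## D Proof of Theorem 4.3

### D.1 RKHS structure

We regard trees as ordered sequences of splits. Put $\gamma=\lambda/N$, $\alpha=1-\epsilon\gamma$ and $\phi_A=\mathbf 1_A/\sqrt{N_A}$. For $r\in\mathbb R^N$, let $P_\nu r=\sum_{A\in\nu}\langle\phi_A,r\rangle\phi_A\in\mathcal F_\nu$. On the training points, $P_\nu$ is an orthogonal projection. Define the matrices
$$K=\mathbb E_\pi P_\nu=\mathcal K(\mathbf x_N,\mathbf x_N)/N,\qquad R=\gamma(K+\gamma I)^{-1}.$$
The ridge regression formula gives $r^\top Rr=\min_g(\|r-g\|^2+\lambda\|g\|^2_{\mathcal H})$. Since $I-R=KR/\gamma$,
$$\phi^\top R\phi\le\theta\|\phi\|^2\quad(\phi\in\mathcal F_\nu),\qquad \operatorname{tr}(I-R)\le2^m\theta/\gamma\le C\theta N.\tag{8}$$

For a linear functional $L$ on $\mathcal F$, let $b_\nu(L)=\sum_{A\in\nu}L(\phi_A)\phi_A$. Then $L(\phi)=\langle b_\nu(L),\phi\rangle$ for $\phi\in\mathcal F_\nu$. By the definition of $\mathcal K$, the function $N\,\mathbb E_\pi b_\nu(L)$ represents $L$ in $\mathcal H$, and its squared $\mathcal H$-norm is $N\,\mathbb E_\pi\|b_\nu(L)\|^2$. Duality and the Cauchy–Schwarz inequality give
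$$\|\mathbb E_\pi g_\nu\|_{\mathcal H}^2\le\mathbb E_\pi\|g_\nu\|^2/N\qquad\text{for }g_\nu\in\mathcal F_\nu.\tag{9}$$

Define $c_L\in\mathcal F$ by $L=\langle c_L,\cdot\rangle+\lambda\langle c_L,\cdot\rangle_{\mathcal H}$. By (1),
$$v(L)=L(c_L)=\|c_L\|^2+\lambda\|c_L\|_{\mathcal H}^2,\qquad v(\langle r,\cdot\rangle)=r^\top(I-R)r .$$
Put $\tilde b_\nu(L)=b_\nu(L)-P_\nu c_L=b_\nu(\lambda\langle c_L,\cdot\rangle_{\mathcal H})$. The representation above yields
$$\mathbb E_\pi\tilde b_\nu=\gamma c_L,\qquad \mathbb E_\pi\|\tilde b_\nu\|^2\le\gamma v(L),\qquad \mathbb E_\pi\langle b_\nu,\tilde b_\nu\rangle=L(\gamma c_L)=\gamma v(L).\tag{10}$$
Let $\bar r=y-f_*^\lambda(\mathbf x_N)=Ry$. Taking $L=\langle y,\cdot\rangle$ in (10) gives $\mathbb E_\pi P_\nu\bar r=\gamma f_*^\lambda$.

### D.2 Residuals and subsampling noise

**Lemma D.1.** *We have $\|y\|^2=O_P(N)$ and, in probability,*
$$G:=\max_\nu\|P_\nu\bar r\|^2\to0,\qquad \max_i\frac{\bar r_i^2}N\to0,\qquad \max_A\Big|\frac1{N_A}\sum_{i\in A}\bar r_i^2-\delta^2\Big|\to0.\tag{11}$$

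*Proof.* The first claim follows from $\|g\|^2\le N\|g\|_{\mathcal H}^2$ under (4), and from $\operatorname{tr}K\le2^m$ under the prior.

Write $\bar r=Rf^\circ+R\xi$. The process $A\mapsto\langle\mathbf 1_A,R\xi\rangle/\sqrt N$, indexed by the leaves and the empty set, is sub-Gaussian in the metric $\|R^{1/2}(\mathbf 1_A-\mathbf 1_{A'})\|/\sqrt N$. This metric is dominated by the empirical $L_2$ metric and has diameter at most $2\sqrt\theta$. By chaining, the supremum tends to zero. Also, $\mathbb E\|R\xi-\xi\|^2\le\delta^2\operatorname{tr}(I-R)\le C\theta N$.

Under the prior, $Rf^\circ\sim\mathcal N(0,\delta^2R(I-R))$, so the same two estimates apply to $Rf^\circ$. Under (4), $\|Rf^\circ\|^2\le f^{\circ\top}Rf^\circ=O_P(1)$, and (8) gives $\max_A|\langle\phi_A,Rf^\circ\rangle|=O_P(\sqrt\theta)$.

Since $N_A\ge\kappa N$, we get $G\to0$ and $\|\bar r-\xi\|^2=o_P(N)$. It remains to check the last two limits of (11) with $\xi$ in place of $\bar r$. They follow from Bernstein's inequality and a union bound, since boxes cut out at most $N^C$ subsets of the training set. ∎

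It therefore suffices to prove the theorem for deterministic sequences of datasets satisfying $\theta\to0$, $\|y\|^2\le CN$ and (11). We fix such a sequence.

For $r\in\mathbb R^N$, put
$$\eta_A(r)=\sqrt{N_A}\,\big(\operatorname{mean}_{S\cap A}r-\operatorname{mean}_Ar\big),\qquad \eta_\nu(r)=\sum_{A\in\nu}\eta_A(r)\phi_A,$$
with $\eta_A(r)=0$ if $S\cap A=\emptyset$. The tree fitted to residuals $r$ with structure $\nu$ is $g_\nu=P_\nu r+\eta_\nu(r)$. Let $\eta^*(r)$ be the maximum of $|\eta_A(r)|$ over all leaves, computed both for $S$ and for $S^c$. The score is a weighted average of squared leaf means, so in both modes
$$D(\nu)\le\frac CN\big(\|P_\nu r\|^2+\eta^*(r)^2\big)\le\frac{C'}N\big(\|g_\nu\|^2+\eta^*(r)^2\big).\tag{12}$$

**Lemma D.2.** *We have $\mathbb E\eta_A(r)=0$ and $\mathbb E\,\eta^*(r)^{2k}\le C_k(\|r\|^2/N)^k$ for all $k$. Uniformly in $A$, the variable $\eta_A(\bar r)$ can be coupled with $\mathcal N(0,\omega^2\delta^2)$ with $L^2$ error $o(1)$.*

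*Proof.* Given its size, $S\cap A$ is a uniform subset of $A$, so the mean is zero. When this subset is nonempty,
$$\eta_A(r)=\frac{\sqrt{N_A}}{|S\cap A|}\sum_{i\in A}(\mathbf 1_{i\in S}-q)(r_i-\operatorname{mean}_Ar).$$
Let $M(r)=\max_A|\sum_{i\in A}(\mathbf 1_{i\in S}-q)r_i|$. Chaining, with the probability weights $r_i^2/\|r\|^2$, bounds the $L^k$ norm of $M(r)$ by $C_k\|r\|$. The sum in the display is at most $M(r)+M(\mathbf 1)\|r\|/\sqrt{\kappa N}$ in absolute value.

All denominators are at least $q\kappa N/2$ unless $M(\mathbf 1)>q\kappa N/2$. This exceptional event has probability $O(N^{-k})$ for every $k$, and on it $|\eta_A(r)|\le2\sqrt N\|r\|$. The same argument applies to $S^c$, which proves the moment bound.

Along any sequence of leaves, (11) and Lindeberg's theorem give $\eta_A(\bar r)\Rightarrow\mathcal N(0,\omega^2\delta^2)$. The fourth moments are bounded, so the convergence holds in the quadratic Wasserstein distance. ∎

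### D.3 Backward iterations

We will trace a prediction backward through the iterations. Let $\nu_0',\nu_1',\dots$ be i.i.d. from $\pi$. Starting from a functional $L_0$, define
$$b_s=b_{\nu_s'}(L_s),\qquad L_{s+1}=L_s\circ(\alpha I-\epsilon P_{\nu_s'})=\alpha L_s-\epsilon\langle b_s,\cdot\rangle .$$
Thus $b_s$ measures the effect on $L_0$ of a perturbation made $s$ steps earlier. The next lemma identifies the total squared effect with the posterior variance. Put $W=\lceil\frac12N\log^2N\rceil$.

**Lemma D.3.** *For every $L_0$, we have $\mathbb E\sum_s\|b_s\|^2\le Cv(L_0)$. For $L_0=\ell$,*
$$\frac{\epsilon(2-\epsilon)}{v(\ell)}\sum_{s<W}\|b_s\|^2\to1\ \text{ in probability},\qquad \max_\nu\|b_\nu(L_W)\|^2\le CW\alpha^{2W}v(\ell).$$

*Proof.* Write $v_s=v(L_s)$, $c_s=c_{L_s}$ and $\tilde b_s=\tilde b_{\nu_s'}(L_s)$. Expanding the quadratic form,
$$v_{s+1}=\alpha^2v_s-2\alpha\epsilon\langle b_s,c_s\rangle+\epsilon^2b_s^\top(I-R)b_s .$$
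We have $\langle b_s,c_s\rangle=\|b_s\|^2-\langle b_s,\tilde b_s\rangle$ and $\alpha^2+2\alpha\epsilon\gamma=1-\epsilon^2\gamma^2$. Hence
$$v_s-v_{s+1}=\epsilon(2\alpha-\epsilon)\|b_s\|^2+\epsilon^2b_s^\top Rb_s+\epsilon^2\gamma^2v_s-2\alpha\epsilon M_s,\tag{13}$$
where $M_s=\langle b_s,\tilde b_s\rangle-\gamma v_s$ is a martingale difference by (10). So $v_s$ is a nonnegative supermartingale, and summing (13) gives the first claim.

Now let $L_0=\ell$. Write $L_s=\alpha^s\ell-\langle p_s,\cdot\rangle$, where $p_0=0$ and $p_{s+1}=\alpha p_s+\epsilon b_s$. For $\phi\in\mathcal F_\nu$, take $g$ from Definition 4.1. Since $\ell(\phi-g)=0$,
$$\langle\tilde b_\nu(L_s),\phi\rangle=L_s(\phi)-\langle c_s,\phi\rangle=\lambda\langle c_s,g\rangle_{\mathcal H}-\langle c_s+p_s,\phi-g\rangle .$$
The Cauchy–Schwarz inequality gives
$$\|\tilde b_\nu(L_s)\|\le\sqrt\theta\,\big(\sqrt{v_s}+\|p_s\|\big).\tag{14}$$

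To bound $p_s$, put $\tilde p_s=\alpha^sc_0-p_s$. Then $\tilde p_{s+1}=\alpha\tilde p_s-\epsilon b_s$ and $b_\nu(L_s)=P_\nu\tilde p_s+\alpha^s\tilde b_\nu(\ell)$. Therefore
$$\begin{aligned}\|\tilde p_{s+1}\|^2&=\alpha^2\|\tilde p_s\|^2-\epsilon(2\alpha-\epsilon)\|b_s\|^2+2\epsilon\alpha^{s+1}\langle\tilde b_{\nu_s'}(\ell),b_s\rangle\\&\le\alpha^2\|\tilde p_s\|^2+C\alpha^{2s}\|\tilde b_{\nu_s'}(\ell)\|^2 .\end{aligned}$$
This has two consequences. First, (10) and $\gamma\sum_s\alpha^{2s}\le C$ give $\mathbb E\sup_s\|p_s\|^2\le Cv_0$. Second, (14) at $s=0$ gives $\|\tilde p_W\|^2\le CW\alpha^{2W}v_0$ surely. The latter bounds $\max_\nu\|b_\nu(L_W)\|^2$ as claimed. It also shows that $\sqrt{v_W}\le\alpha^W\sqrt{v_0}+\|p_W\|=o(\sqrt{v_0})$, since $W\alpha^{2W}$ decays faster than any power of $N$.

Stop when $v_s+\|p_s\|^2$ first exceeds $Bv_0$. By the bounds above, this happens with probability at most $C/B$. By (14) and the first claim, the stopped sum of the $M_s$ has variance at most $C\theta Bv_0^2$. Hence $\sum_{s<W}M_s=o_P(v_0)$.

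Finally, sum (13) over $s<W$. The second and third terms on the right have total expectation at most $(C\theta+\gamma^2W)v_0=o(v_0)$. The stated limit follows. ∎

### D.4 Distribution of trees

Put $e_t=f_t-f_*^\lambda$ and $Y_t=1+\|e_t\|^2/N$. The residual vector is $r_t=\bar r-e_t$, and $\|r_t\|^2+\|f_t\|^2\le CNY_t$. Let $\mathbb E_t$ denote expectation given the iterations before $t$. We first handle the initial phase, when the scores can be large.

**Lemma D.4.** *We have $\sum_{t<N}\mathbb E\|g_t\|^2\le CN$ and $\min_{t<N}\|e_t\|^2=o_P(N)$.*

*Proof.* The recursion is $e_{t+1}=e_t+\epsilon(g_t-\gamma f_t)$, and
$$\langle e_t,g_t\rangle=\langle P_{\nu_t}\bar r+\eta_{\nu_t}(r_t),g_t\rangle-\|g_t\|^2 .$$
Let $\Gamma_t=\mathbb E_t\|g_t\|^2$. Young's inequality and Lemma D.2 give
$$\mathbb E_t\|e_{t+1}\|^2\le\|e_t\|^2-c\Gamma_t+CY_t .$$
Thus $(1+C/N)^{-t}Y_t$ is a supermartingale. It follows that $\max_{t\le N}Y_t=O_P(1)$ and $\sum_{t<N}\mathbb E\Gamma_t\le CN$.

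Let $p$ be the law of $\nu_t$ given the past and $S$. Scores are nonnegative and increase along the construction, so $p(\nu)/\pi(\nu)\le e^{mD(\nu)/\beta}$. Hence
$$\operatorname{TV}(p,\pi)=\mathbb E_p(1-\pi/p)_+\le(m/\beta)\,\mathbb E_pD(\nu).$$
By (12), $\mathbb E_t\operatorname{TV}(p,\pi)\le C(\Gamma_t+Y_t)/N$. Also, $\max_\nu\|g_\nu\|\le C\sqrt{NY_t}+C\eta^*(r_t)^2/\sqrt{NY_t}$. Combining these bounds,
$$\mathbb E_t\sum_\nu|p(\nu)-\pi(\nu)|\,\|g_\nu\|\le C\sqrt{Y_t/N}\,(\Gamma_t+Y_t).$$

Consider $\Psi_t=e_t^\top Re_t$. If the tree were drawn from $\pi$, the mean of $g_t-\gamma f_t$ would be $-(K+\gamma I)e_t$. By (8), $|\langle Re_t,g_\nu\rangle|\le\sqrt\theta\|e_t\|\|g_\nu\|$. Therefore
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-2\epsilon\gamma\|e_t\|^2+C\sqrt\theta\,Y_t(\Gamma_t+Y_t)+CY_t/N .$$
Since $e_0=-K\bar r/\gamma$, we have $\Psi_0\le\bar r^\top K\bar r/\gamma\le G/\gamma=o(N)$. Sum the inequality over $t<N$, stopping when $Y_t$ first exceeds a constant $B$. The stopped sum of $\|e_t\|^2$ has expectation $o(N^2)$. Letting $B\to\infty$ completes the proof. ∎

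Choose $\chi_N\to0$ so slowly that the stopping time $t_0=\min\{t:\|e_t\|^2\le\chi_NN\}$ is less than $N$ with probability tending to one. We condition on the history up to $t_0<N$. The estimates below are uniform in this history.

Define the *reference chain* by continuing from $t_0$ with trees drawn independently from $\pi$. Write $P_t=P_{\nu_t}$, and $\eta_t$ for $\eta_{\nu_t}$ computed with the subsample of iteration $t$. Then
$$e_{t+1}=(\alpha I-\epsilon P_t)e_t+\epsilon(P_t\bar r-\mathbb E_\pi P_\nu\bar r)+\epsilon\eta_t(r_t).$$
Fix $T$, and apply Section D.3 with $\nu_s'=\nu_t$, where $t=T-1-s$. For $J\le T-t_0$,
$$L_0(e_T)=L_J(e_{T-J})+\epsilon\sum_{s<J}I_s+\epsilon\sum_{s<J}\langle b_s,\eta_t(r_t)\rangle,\tag{15}$$
where $I_s=\langle b_s,\bar r\rangle-\mathbb E[\langle b_s,\bar r\rangle\mid L_s]$.

The $I_s$ are martingale differences in $s$, and $\langle b_s,\bar r\rangle^2\le G\|b_s\|^2$. Given all the trees, the terms of the last sum are martingale differences in $t$. Finally, $b_s$ depends only on $\nu_t,\dots,\nu_{T-1}$, so it is independent of the pair formed by $r_t$ and the subsample of iteration $t$.

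**Lemma D.5.** *In the reference chain, $\sup_{t\ge t_0}\mathbb E\|e_t\|^2=o(N)$. For $T=o(N^2)$, the paths of SGB and of the reference chain up to time $T$ are at total variation distance $o(1)$.*

*Proof.* Write $e_t=z_t+\tilde e_t$, where $z_{t_0}=e_{t_0}$ and $z_{t+1}=(\alpha I-\epsilon P_t)z_t$. For any vector $z$,
$$\|(\alpha I-\epsilon P_\nu)z\|^2=\alpha^2\|z\|^2-\epsilon(2\alpha-\epsilon)\|P_\nu z\|^2 .$$
Hence $\|z_t\|^2\le\chi_NN$ and $\sum_t\|P_tz_t\|^2\le C\chi_NN$. For $L_0=\langle u,\cdot\rangle$ with a unit vector $u\in\mathbb R^N$, the same identity gives $\sum_s\|b_s\|^2\le C$ surely.

With this $L_0$ and $J=T-t_0$, the two sums in (15) add up to $\langle u,\tilde e_T\rangle$. Let $Z_T=\max_{t_0\le t<T}\mathbb EY_t^k$. Burkholder's inequalities, followed by Hölder's inequality and Lemmas D.2 and D.3, give
$$\mathbb E\langle u,\tilde e_T\rangle^{2k}\le C_k\sum_s\mathbb E\|b_s\|^2\,\big(1+\mathbb E\,\eta^*(r_t)^{2k}\big)\le C_kZ_T\,u^\top(I-R)u .$$
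Average over an orthonormal basis and use Jensen's inequality and (8):
$$\mathbb E(\|\tilde e_T\|^2/N)^k\le C_k\theta Z_T .$$
Thus $\mathbb EY_T^k\le C_k(1+\theta Z_T)$. Since $\theta\to0$, induction bounds $Z_T$ uniformly in $T$. This proves the first claim. It also bounds all moments of $\langle\phi_A,\tilde e_t\rangle$ and $\eta^*(r_t)$, uniformly in $A$ and $t$.

Take a union bound over $t\le N^2$ and the at most $N^C$ distinct leaves. With probability tending to one, all these variables are at most $N^{1/4}$ in absolute value. By (12), all scores at all these iterations are then at most $\beta$.

Introduce an intermediate chain that uses the Gumbel rule when all current scores are at most $\beta$, and uses $\pi$ otherwise. At one level of a tree, the Kullback–Leibler divergence of the uniform choice from the Gumbel choice is then
$$\log\operatorname{avg}e^{D/\beta}-\operatorname{avg}(D/\beta)\le\operatorname{avg}\big(e^{D/\beta}-1-D/\beta\big)\le\operatorname{avg}(D/\beta)^2,$$
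where the averages are over the candidates. By the chain rule and (12), the divergence of the reference chain from the intermediate chain is at most
$$\frac m{\beta^2}\sum_{t=t_0}^{T-1}\mathbb ED(\nu_t)^2\le\frac C{N^2}\Big(\mathbb E\sum_t\|P_tz_t\|^4+T\Big)\le C\Big(\chi_N^2+\frac T{N^2}\Big)\to0 .$$
Pinsker's inequality shows that these two chains are close in total variation. In particular, the intermediate chain also keeps all scores at most $\beta$ with probability tending to one. On that event it coincides with SGB. ∎

### D.5 Main theorem

*Proof of Theorem 4.3.* By Lemma D.5, we may work with the reference chain. Let $T$ be a checkpoint and put $v=v(\ell)$. Since $T-W\ge N>t_0$, we can apply (15) with $L_0=\ell$ and $J=W$:
$$\ell(e_T)=L_W(e_{T-W})+\epsilon\sum_{s<W}I_s-\epsilon\sum_{s<W}\langle b_s,\eta_t(e_t)\rangle+\epsilon\sum_{s<W}\langle b_s,\eta_t(\bar r)\rangle .$$

The function $e_{T-W}$ equals $-\gamma^{-1}\mathbb E_\pi P_\nu\bar r$ plus a combination of the earlier trees $g_t$ with coefficients at most one. By Lemmas D.2, D.4 and D.5, the sum of the norms of those trees is $O_P(N^3)$. The bound on $b_\nu(L_W)$ in Lemma D.3 therefore makes the first term $o_P(\sqrt v)$.

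The second term has second moment at most $CGv=o(v)$. The third has second moment at most $Cv\sup_{t\ge t_0}\mathbb E\|e_t\|^2/N=o(v)$.

Given the trees, the last term is a linear combination of independent centered variables $\eta_A(\bar r)$, one for each iteration and leaf. Its squared coefficients sum to $\epsilon^2\sum_{s<W}\|b_s\|^2$. Replacing these variables by the Gaussians of Lemma D.2 causes an $L^2$ error $o(\sqrt v)$. The result is conditionally Gaussian, and by Lemma D.3 its variance is
$$\epsilon^2\omega^2\delta^2\sum_{s<W}\|b_s\|^2=(1+o_P(1))\,\frac{\epsilon\,\omega^2}{2-\epsilon}\,\delta^2v=(1+o_P(1))\,\tau\delta^2v .$$
Thus $\ell(e_T)/(\delta\sqrt v)\Rightarrow\mathcal N(0,\tau)$.

The last term depends only on the trees and subsamples of the $W$ iterations before $T$. These windows are disjoint for different checkpoints, so the limits are independent. ∎

## E Proof of Lemma 4.2

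(i) Every tree has $\pi(\nu)\ge(nd)^{-m}$. Take $g=\phi$, and apply (9) with $\phi/\pi(\nu)$ at the tree $\nu$ and zero at all other trees.

(ii) Consider the compact space of sequences $\sigma$ of at most $m$ splits with real thresholds in $[0,1]$. Let $\mu(\sigma)$ be the smallest $\rho$-mass of a cell of the resulting grid. Repeated or boundary thresholds give a cell of mass zero. Since $\rho$ has a density, $\mu$ is continuous.

Each local maximum value of $\mu$ is its maximum over some member of a countable base of open sets. So there are only countably many such values, and we take $\kappa$ outside them. Then $\{\mu>\kappa\}$ is dense in $\{\mu\ge\kappa\}$. We work on the almost sure event that the empirical masses of boxes converge uniformly.

Fix $\iota>0$ and a sequence $\sigma$ of length $j$ with $\mu(\sigma)>\kappa$. Choose a neighborhood $O$ of $\sigma$, of radius at most $\iota$, on which $\inf\mu>\kappa$. For large $N$, every grid sequence in $O$ is allowed, together with its prefixes. There are at least $cn^j$ of them, and each begins the tree with probability at least $(nd)^{-j}$. So the tree begins in $O$ with $\pi$-probability bounded below.

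Choose a side of each split in $\sigma$. Average the indicator of the corresponding box over $\pi$, conditionally on the tree beginning in $O$. This gives a function $g\in\mathcal F$ with values in $[0,1]$. It agrees with the indicator of the box of $\sigma$ outside the slabs of half-width $\iota$ around the thresholds. By (9), $\|g\|_{\mathcal H}$ is bounded in $N$.

Finitely many open $\iota$-balls centered in $\{\mu>\kappa\}$ cover $\{\mu\ge\kappa\}$. Allowed trees have $\mu\ge\kappa-o(1)$, so by compactness these balls cover all allowed trees for large $N$. Hence every leaf $A$ has an approximation $g_A$ with $\|g_A\|_{\mathcal H}\le C(\iota)$, such that $|g_A-\mathbf 1_A|\le1$ and the difference vanishes outside $m$ slabs of width $2\iota$.

It remains to match the value at $x$. Let $j$ now be the coordinate from the statement. For small $\iota$, the single splits at $x_j+2\iota$ and $x_j-2\iota$ both have $\mu>\kappa$. Apply the construction to their lower sides and subtract. This gives $\psi\in\mathcal F$ with $\psi(x)=1$, $|\psi|\le1$ and $\|\psi\|_{\mathcal H}\le C(\iota)$, supported in a slab of width $6\iota$. Replace $g_A$ by $g_A+(\mathbf 1_A(x)-g_A(x))\psi$, which agrees with $\mathbf 1_A$ at $x$.

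A function $\phi\in\mathcal F_\nu$ with $\|\phi\|=1$ is a combination of at most $2^m$ leaf indicators, with coefficients at most $(\kappa N)^{-1/2}$ in absolute value. The same combination of the $g_A$ shows that
$$\limsup_N\theta\le C\sup\{\rho(B):B\text{ is an axis-parallel slab of width }6\iota\}.$$
The right side tends to zero as $\iota\to0$. ∎
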